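# The error of sequence independent lifting of 2-integer knapsack inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how close sequence independent lifting can come to exact lifting for a facet, with coprime integer coefficients, of the knapsack set $a_1y_1+a_2y_2\le D$ in two general integer variables. For new general integer variables of weight at most $(D-a_1a_2)/2$, we give a superadditive function in closed form whose coefficients are at most $1/2$ below those of every valid lifting. The earlier guarantee was one unit, and continuous functions cannot improve it. The constant $1/2$ is a threshold. With $2n$ new variables, any fixed smaller error may require $2^{\Omega(n)}$ inequalities in the original variables. Computing sequential lifting coefficients with an error below $1/2$ is NP-hard. The threshold is the same if a continuous variable is lifted first. For facets in three integer variables, no constant bounds the error.

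## 1 Introduction

Lifting, which goes back to Gomory (1969), turns an inequality in a few variables into an inequality for a larger set. Wolsey (1977) showed that a superadditive function gives all the new coefficients at once. Gu, Nemhauser & Savelsbergh (2000) and Atamtürk (2004) extended this to mixed 0–1 and general mixed integer sets. When the exact lifting function is not superadditive it is replaced by a smaller one, and the coefficients become weaker. We ask how much has to be lost.

Our sets are

$$Y=\Big\{y\in\mathbb N_0^{N}:\sum_{j\in N}a_jy_j\le D\Big\},\qquad X=\Big\{(y,s)\in\mathbb N_0^{N}\times\mathbb R_+:\sum_{j\in N}a_jy_j\le D+s\Big\},$$

where the data are positive integers and $a_j\le D$. Agra & Constantino (2003, 2007) lifted the facets of the restrictions of these sets to two integer variables. When the facet has coprime integer coefficients, their functions $\psi_2,\dots,\psi_6$ stay within one unit of the lifting function on an initial interval of weights. Related continuous functions come from two-step and $n$-step mixed integer rounding (Dash & Günlük 2006, Kianfar & Fathi 2009), from lattice-free triangles (Dey & Wolsey 2010), and from wedges (Fukasawa, Poirrier & Xavier 2018). We know of no earlier guarantee below one unit for all 2-integer facets.

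The closest analogues concern minimal covers of 0–1 knapsack sets. Their maximal lifting coefficients are determined up to one unit (Balas & Zemel 1978), and sequential lifting takes polynomial time (Zemel 1989). Letchford & Souli (2019) and Prasad, Vitercik, Balcan & Sandholm (2024) lift covers with discontinuous functions that take half-integer values, as ours does. Faenza & Sanità (2015) bound from below the size of approximations of 0–1 knapsack polytopes in the original variables.

We show that the best error for 2-integer facets is exactly $1/2$, on a range of weights that includes all those up to $(D-a_1a_2)/2$. Some restriction on the weights is necessary (Remark 4.4). One inequality attains this error, while any fixed improvement may need exponentially many. Our function improves the worst case; it need not dominate the earlier functions pointwise.

Section 2 defines the error. Section 3 writes the lifting function in closed form, and Section 4 constructs the function with error $1/2$. Section 5 treats the facets obtained by first lifting $s$, which form one of the two families that Agra & Constantino consider for $X$. Section 6 contains the lower bounds. In Section 7 we show that, with three integer variables, the error can be a fixed fraction of the largest coefficient. Numbered results of Agra & Constantino refer to the 2003 report.

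## 2 Lifting and its error

Let $M\subset N$ and $J=N\setminus M$. Let $Y_M$ and $X_M$ be the restrictions given by $y_J=0$. Suppose that

$$\sum_{j\in M}\alpha_jy_j\le\alpha \tag{2.1}$$

defines a facet of $conv(Y_M)$ and is not a nonnegativity constraint. We always scale (2.1) so that the $\alpha_j$ are coprime integers. They are nonnegative. A vector $c\in\mathbb R^J$ is a *lifting* if

$$\sum_{j\in M}\alpha_jy_j+\sum_{j\in J}c_jy_j\le\alpha \tag{2.2}$$

is valid for $Y$. It is *sequential* if the variables are introduced in some order, each with the largest valid coefficient. Put

$$\phi(z)=\min\Big\{\alpha-\sum_{j\in M}\alpha_jy_j:\ \sum_{j\in M}a_jy_j\le D-z,\ y\in\mathbb N_0^M\Big\},\qquad z\le D,$$

$$\phi^I(z)=\min_{n=1,\dots,\lfloor D/z\rfloor}\frac{\phi(nz)}{n},\qquad 0<z\le D.$$

Every lifting satisfies $c_j\le\phi^I(a_j)$, and equality holds in a sequential lifting that starts with $y_j$.

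A function $\psi$ is *valid* if $\psi\le\phi$ on $[0,D]$. It is *superadditive* if $\psi(z)+\psi(z')\le\psi(z+z')$ on its domain. If it has both properties, then $c_j=\psi(a_j)$ is a lifting.

**Definition 2.1** *The error of a valid function $\psi$ on a set of real weights is the supremum of $\phi^I-\psi$ on that set.*

Thus error $\varepsilon$ means that no lifting, however it is computed, exceeds any coefficient by more than $\varepsilon$. Rational weights can be made integer by scaling the knapsack constraint, which does not change (2.1).

The next definition allows many inequalities. They may depend on all the weights and need not be liftings.

**Definition 2.2** *A polyhedron $P\subseteq\mathbb R^N$ containing $Y$ is $\varepsilon$-accurate if, for every sequential lifting $c$, inequality (2.2) with each $c_j$ replaced by $c_j-\varepsilon$ is valid for $P$.*

## 3 A closed form for the lifting function

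Until Section 7 we take $M=\{1,2\}$, so the facet is

$$\alpha_1y_1+\alpha_2y_2\le\alpha. \tag{3.1}$$

We number the variables so that $\Delta=a_2\alpha_1-a_1\alpha_2\ge0$. Then $\alpha_1\ge1$. The facet contains two points $y^0$ and $y^1=y^0+(-\alpha_2,\alpha_1)$ of $Y_M$. Choose integers $e,f$ with $\alpha_1e-\alpha_2f=1$ and $1\le f\le\alpha_1$, and set

$$b=y^0_2,\qquad \gamma=D-a_1y^0_1-a_2y^0_2,\qquad w=a_1e-a_2f,\qquad D_0=D-a_2(\alpha_1-1).$$

**Lemma 3.1** *(i) $w>\gamma-\Delta\ge0$. (ii) $a_1=f\Delta+\alpha_1w$. (iii) $D_0>\max\{0,\,D-a_1a_2\}$.*

**Proof:** The slack of $y^1$ in the knapsack constraint is $\gamma-\Delta$. The point $y^1+(e,-f)$ is nonnegative and violates (3.1), so its slack $\gamma-\Delta-w$ is negative. This proves (i). Part (ii) follows by substitution and gives $\alpha_1\le a_1$. Also $D\ge a_2y^1_2\ge a_2\alpha_1$. These two bounds give (iii). □

Following Agra & Constantino, let $\underline\phi$ be defined as $\phi$, but with $y_1\in\mathbb Z$. We use it for all real $z$.

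**Lemma 3.2** *$\underline\phi(z)\le\phi(z)$ for $z\le D$, with equality for $z\le D_0$.*

**Proof:** Adding $(\alpha_2,-\alpha_1)$ to a point keeps its value and does not increase its weight. So $\underline\phi(z)$ has an optimal solution with $y_2\le\alpha_1-1$. In this solution $y_1=\lfloor(D-z-a_2y_2)/a_1\rfloor$, which is nonnegative if $z\le D_0$. □

Put $p=a_1/f$, $h=\alpha_1/f$ and $\zeta=\gamma-wb/f$. By Lemma 3.1, $p=\Delta+hw\ge hw$. Define

$$\Theta(\zeta+kp+t)=kh-\frac bf+\min\Big\{\frac tw,\ h\Big\},\qquad k\in\mathbb Z,\ 0\le t\le p. \tag{3.2}$$

This is a scaled and translated mixed integer rounding function. It is continuous and piecewise linear, with slopes in $\{0,1/w\}$.

The next result is a compact form of Lemma 5.3 and Corollary 5.14 of Agra & Constantino. Its proof treats $y_2\ge0$ as a second row, as Fukasawa et al. (2018) do.

**Proposition 3.3** *$\underline\phi(z)=\lceil\Theta(z)\rceil$ for all $z\in\mathbb R$.*

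**Proof:** Each integer point is uniquely $y^0+v(-e,f)+i(\alpha_2,-\alpha_1)$ with $v,i\in\mathbb Z$, and its objective value is $v$. The constraints $y_2\ge0$ and $a_1y_1+a_2y_2\le D-z$ become

$$v\ge ih-\frac bf,\qquad v\ge\frac{z-\gamma-i\Delta}{w}=ih-\frac bf+\frac{z-\zeta-ip}{w}.$$

Write $z=\zeta+kp+t$ as in (3.2) and consider the larger of these two bounds. Over $i\ge k+1$ its minimum is $(k+1)h-b/f$. Over $i\le k$ its minimum is $kh-b/f+t/w$, because $p/w\ge h$. The smaller of the two is $\Theta(z)$. □

## 4 A superadditive valid lifting function with error 1/2

The construction evaluates $\Theta$ at a weight and at its double. Define

$$\Xi(z)=\min\{2\Theta(z)+1,\ \Theta(2z)\},\qquad \psi(z)=\frac{\lceil\Xi(z)\rceil-1}{2}.$$

The term $2\Theta+1$ need not be superadditive, but the minimum is.

**Lemma 4.1** *$\Theta$ and $\Xi$ are superadditive on $\mathbb R$. This remains true if $\gamma$ is replaced by any larger real number.*

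**Proof:** Let $I_0=[\zeta-p,\zeta]$ and $I_1=[\zeta,\zeta+p]$. By (3.2), $\Theta(z+p)=\Theta(z)+h$, and $\Theta$ is concave on $I_1$. The bounds on its slopes give

$$\Theta(z+kp+t)\ge\Theta(z)+kh+\min\{0,t/w\}\qquad(z,t\in\mathbb R,\ k\in\mathbb Z). \tag{4.1}$$

Since $\gamma\ge\Delta$ and $b\ge0$,

$$\Theta(t)=\min\Big\{\frac{t-\gamma+\Delta}{w},\,-\frac bf\Big\}\le\min\{0,t/w\}\qquad(t\in I_0). \tag{4.2}$$

No other property of $\gamma$ will be used.

Given $z,z'$, write $z'=kp+t$ with $t\in I_0$. Then (4.2) and (4.1) give $\Theta(z')\le\Theta(z+z')-\Theta(z)$. So $\Theta$ is superadditive, and

$$\Xi(z)+\Xi(z')\le\Theta(2z)+\Theta(2z')\le\Theta(2z+2z').$$

It remains to prove $\Xi(z)+\Xi(z')\le2\Theta(z+z')+1$. This time write $z=kp+t$ and $z'=k'p+t'$ with $2t,2t'\in I_0\cup I_1$.

Case $2t'\in I_0$ (the case $2t\in I_0$ is symmetric). By (4.2) and (4.1),

$$\Theta(2z')\le2k'h+2\min\{0,t'/w\}\le2\Theta(z+z')-2\Theta(z).$$

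Hence $\Xi(z)+\Xi(z')\le2\Theta(z)+1+\Theta(2z')\le2\Theta(z+z')+1$.

Case $2t,2t'\in I_1$. By concavity,

$$\Xi(z)+\Xi(z')\le2(k+k')h+\Theta(2t)+\Theta(2t')\le2(k+k')h+2\Theta(t+t')=2\Theta(z+z').$$

□

**Theorem 4.2** *For every facet (3.1), $\psi$ is a superadditive valid lifting function, and*

$$\psi(z)\ge\phi^I(z)-\tfrac12\qquad\text{for }0<z\le D_0/2.$$

*In particular, if $a_j\le D_0/2$ for all $j\in J$, then one lifted inequality together with $y\ge0$ defines a $\frac12$-accurate polyhedron.*

**Proof:** The function $x\mapsto\lceil x\rceil-1$ is nondecreasing and superadditive, so $\psi$ is superadditive by Lemma 4.1. By Proposition 3.3,

$$\psi(z)=\min\Big\{\tfrac12\lceil2\Theta(z)\rceil,\ \tfrac12\underline\phi(2z)-\tfrac12\Big\}.$$

As $\lceil x\rceil-\frac12\le\frac12\lceil2x\rceil\le\lceil x\rceil$, it follows that

$$\min\Big\{\underline\phi(z),\ \tfrac12\underline\phi(2z)\Big\}-\tfrac12\ \le\ \psi(z)\ \le\ \underline\phi(z). \tag{4.3}$$

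By Lemma 3.2, $\psi$ is valid. For $2z\le D_0$ the minimum in (4.3) equals $\min\{\phi(z),\phi(2z)/2\}$, which is at least $\phi^I(z)$. □

Once $y^0$, $e$ and $f$ are known, each coefficient takes a constant number of arithmetic operations and roundings. Since $\psi$ is nondecreasing, the theorem also holds for $\max\{\psi,0\}$ on $[0,D]$.

A binary variable cannot be used twice, so the bound $\phi(2z)/2$ does not apply to it. A parity argument, of the kind used by Doignon (1973), shows that this affects at most two variables.

**Proposition 4.3** *Suppose $a_j\le D_0/2$ for all $j\in J$, and restrict any of these variables to be binary. If (2.2) is valid for the resulting set, then $\psi(a_j)\ge c_j-\frac12$ for all but at most two $j\in J$.*

**Proof:** We have $c_j\le\phi(a_j)$. So, by (4.3), an exceptional index satisfies $2c_j>\phi(2a_j)$. Hence there is $x^j\in\mathbb N_0^2$ which, with $y_j=2$, satisfies the knapsack constraint and violates (2.2).

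If $x^j\equiv x^{j'}\pmod 2$ for two exceptional indices, then $(x^j+x^{j'})/2$ with $y_j=y_{j'}=1$ is feasible and violates (2.2). If $x^j\equiv y^i\pmod2$ for $i=0$ or $1$, the same holds for $(x^j+y^i)/2$ with $y_j=1$. The points $y^0$ and $y^1$ occupy two of the four parity classes, so at most two indices are exceptional. □

**Remark 4.4** *No constant bounds the error on all of $]0,D]$. For $q\ge2$ and $D=q(q+1)$, the constraint $qy_1+(q+1)y_2\le D$ itself defines a facet. Here $\phi^I(q-1)\ge q-1$ and $\phi^I(D-q+1)=D=\phi(D)$. So every superadditive valid function has error at least $(q-1)/2$ at one of these two weights.*

## 5 The 2-integer continuous knapsack inequalities

Let $\eta>0$ be the least value of $a_1y_1+a_2y_2-D$ over the points of $\mathbb N_0^2$ that violate (3.1). The point $y^1+(e,-f)$ shows that $\eta\le w$. We now lift

$$\alpha_1y_1+\alpha_2y_2\le\alpha+s/\eta \tag{5.1}$$

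to $X$. Its lifting function is

$$\phi^c(z)=\min\{\phi(z-s)+s/\eta:\ s\ge0,\ s\ge z-D\}.$$

The largest coefficient of a general integer variable of weight $z$ is $\inf_{n\ge1}\phi^c(nz)/n$. Liftings, errors and accurate polyhedra for $X$ are defined as in Section 2, with this value in place of $\phi^I(z)$.

**Lemma 5.1** *$\phi^c(z)\ge\int_0^1\underline\phi(z-\eta t)\,dt$ for all $z$, with equality for $z\le D_0$.*

**Proof:** For $v\in\mathbb Z$ let $z_v=\max\{z:\Theta(z)\le v\}$. Then $\underline\phi=v+1$ on $]z_v,z_{v+1}]$, and $z_{v+1}-z_v\ge w\ge\eta$. For $z$ in this interval, the minimum of $\underline\phi(z-s)+s/\eta$ over $s\ge0$ is therefore attained at $s=0$ or at $s=z-z_v$. It equals $v+\min\{1,(z-z_v)/\eta\}$, and so does the integral. Now apply Lemma 3.2. □

In particular $\phi^c(0)=0$, so (5.1) is valid for $X_M$. It is tight at $(y^0,0)$, at $(y^1,0)$ and at a point with $s=\eta$, so it defines a facet. These are the facets in Proposition 7.1 of Agra & Constantino.

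Lemma 5.1 suggests averaging the function of Section 4 over the capacities between $D$ and $D+\eta$. The following lemma, proved in the Appendix, shows that this does not increase the error bound.

**Lemma 5.2** *If $F,G:[0,1]\to\mathbb R$ are nonincreasing and 1-Lipschitz, then*

$$\int_0^1\min\{\lceil2F\rceil+1,\ \lceil G\rceil\}\ \ge\ \min\Big\{2\int_0^1\lceil F\rceil,\ \int_0^1\lceil G\rceil\Big\}.$$

**Theorem 5.3** *The function*

$$\psi^c(z)=\frac12\int_0^1\min\big\{\lceil2\Theta(z-\eta t)\rceil+1,\ \lceil\Theta(2z-\eta t)\rceil\big\}\,dt-\frac12$$

*is superadditive, satisfies $\psi^c\le\phi^c$, and has error at most $1/2$ on $]0,D_0/2]$.*

**Proof:** The function $z\mapsto\Theta(z-\eta t)$ is (3.2) with $\gamma+\eta t$ in place of $\gamma$. By Lemma 4.1, for each $t$ the integrand minus one is superadditive in $z$. Hence $\psi^c$ is superadditive. The integrand minus one is also at most $2\underline\phi(z-\eta t)$, so $\psi^c\le\phi^c$ by Lemma 5.1.

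Since $\eta\le w$, Lemma 5.2 applies to $F(t)=\Theta(z-\eta t)$ and $G(t)=\Theta(2z-\eta t)$. Together with Lemma 5.1 it gives $\psi^c(z)\ge\min\{\phi^c(z),\phi^c(2z)/2\}-\frac12$ for $0<z\le D_0/2$. □

## 6 Lower bounds for 2-integer knapsack inequalities

All our lower bounds come from one family, for which we can describe every lifting. Let $q\ge8$ be even and let $K\ge2q^2$ be an integer. Set

$$a_1=q^2+2q-1,\qquad a_2=q^2+q-3,\qquad D=Ka_1+q,$$

$$\alpha_1=2q-1,\qquad\alpha_2=2q-3,\qquad\alpha=K\alpha_1.$$

Each $j\in J$ has a *label* $u_j\in\{1,\dots,q\}$ and a *type* $t_j\in\{0,1\}$. We require $u_j>q/2$ when $t_j=1$. The weight of $y_j$ is

$$a_j=(q+3)u_j-t_j.$$

Here $\Delta=q$, and $a_j<2a_1<(D-a_1a_2)/2$ for all $j\in J$.

For an integer point $y$, write $U=\sum_{j\in J}u_jy_j$ and $T=\sum_{j\in J}t_jy_j$, and put

$$E(y)=\alpha_1y_1+\alpha_2y_2+2U-\alpha,\qquad W(y)=\sum_{j\in N}a_jy_j-D.$$

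Thus $E$ is the violation of (2.2) when $c=2u$, and $W$ is the excess weight. Call $y_J\in\mathbb N_0^J$ *critical* if $T=1$ and $U=q$.

**Lemma 6.1** *If $y\in\mathbb N_0^N$ and $E(y)>\max\{0,W(y)\}$, then $y_J$ is critical, $E(y)=1$ and $W(y)=0$.*

**Proof:** Let $V=q(y_1-K)+(q-1)y_2+U$. Substitution gives

$$W-E=qV+U-T-q,\qquad y_2=(2q-1)V-qE+U. \tag{6.1}$$

Since $W-E\le-1$ and $y_2\ge0$,

$$qE-(2q-1)V\ \le\ U\ \le\ q-qV+T-1. \tag{6.2}$$

Moreover $E\ge1$ and $U\ge(q/2+1)T\ge5T$.

Case $V\ge1$. Then (6.2) gives $U\le T-1$, which is impossible.

Case $V\le-1$. Comparing the two ends of (6.2) gives $T\ge(q-1)|V|+1$. So $q\le T$ and $q|V|\le2T$. Then $U<4T$, which is again impossible.

Case $V=0$. Now $q\le qE\le U\le q+T-1$, so $T\ge1$. Also $(q/2+1)T\le q+T-1$, so $T<2$. Hence $T=1$, $U=q$ and $E=1$. Finally $W=0$ by (6.1). □

We will use the following points, where $\mathbf e_j$ is a unit vector.

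| $(y_1,y_2)$ | $y_J$ | $E$ | $W$ |
|---|---|---|---|
| $(K,\ 0)$ | $0$ | $0$ | $-q$ |
| $(K-\alpha_2,\ \alpha_1)$ | $0$ | $0$ | $0$ |
| $(K-q+2,\ q-1)$ | $0$ | $1$ | $1$ |
| $(K-u_j,\ u_j)$ | $\mathbf e_j$ | $0$ | $u_j-t_j-q\le0$ |
| $(K-1,\ 0)$ | critical | $1$ | $0$ |

Table 1: Points used in the lower bounds.

By Lemma 6.1, (3.1) is valid for $Y_M$. The first two rows show that it defines a facet, and the third shows that $\eta=1$.

**Proposition 6.2** *For this family, the following are equivalent.*

*(i) $c=2u-d$ is a lifting of (3.1) to $Y$.*

*(ii) $c=2u-d$ is a lifting of (5.1) to $X$.*

*(iii) $d\ge0$, and $\sum_{j\in J}d_jy_j\ge1$ for every critical $y_J$.*

**Proof:** Setting $s=0$ shows that (ii) implies (i). The last two rows of Table 1 show that (i) implies (iii). Assume (iii) and let $(y,s)\in X$, so that $s\ge\max\{0,W(y)\}$. By Lemma 6.1, either $E(y)\le s$, or $E(y)=1$ and $y_J$ is critical. In both cases $E(y)-\sum_{j\in J}d_jy_j\le s$. □

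The proposition applies to every subset of $J$, so it also determines each step of a sequential lifting.

**Example 6.3** *With $q=8$ and $K=128$, consider*

$$79y_1+69y_2+33y_3+54y_4\le10120$$

*and the facet $15y_1+13y_2\le1920$. The new variables have labels 3 and 5 and types 0 and 1. The liftings are given by $c_3\le6$, $c_4\le10$ and $c_3+c_4\le15$. So every superadditive valid function has error at least $1/2$. The function of Theorem 4.2 gives $\psi(33)=5.5$ and $\psi(54)=9.5$.*

The discontinuities of $\psi$ cannot be avoided.

**Proposition 6.4** *For the facets (3.1) of this family, every right-continuous valid lifting function has error at least 1 on $]0,2a_1]$.*

**Proof:** Take one new variable, with label $q$ and type 1. Its weight is $z^*=a_1+q$. The last row of Table 1 gives $\phi(z^*)\le2q-1$.

Let $z^*<z\le2a_1$, and suppose $a_1y_1+a_2y_2+nz\le D$ with $n\ge1$. Then $W(y_1,y_2,n)<0$, and Lemma 6.1 gives $E(y_1,y_2,n)\le0$. Hence $\phi^I(z)\ge2q$. Now let $z$ decrease to $z^*$. □

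This covers all the continuous functions mentioned in the Introduction. The modified functions $\psi_i'$ of Agra & Constantino also have error at least 1, because they agree with the continuous $\psi_i$ just to the right of $z^*$.

Next we allow many inequalities. The counting lemma below is proved in the Appendix. It holds for (2.1) with any $M$, and for (5.1).

**Lemma 6.5** *Let $J$ consist of $n$ disjoint pairs. Suppose there are $\bar c\in\mathbb R^J$ and $r>0$ such that*

*(i) every lifting is $\bar c-rd$, where $d\ge0$ and $d_j+d_{j'}\ge1$ for each pair $\{j,j'\}$;*

*(ii) for each set $S$ with one index from each pair, some sequential lifting agrees with $\bar c$ on $S$.*

*Then, for $0\le\varepsilon<1/2$, every system of linear inequalities defining an $r\varepsilon$-accurate polyhedron has at least $\exp\big(2n(\frac12-\varepsilon)^2\big)$ inequalities.*

**Theorem 6.6** *For each $n\ge1$ there is a facet (3.1), with data of size $O(n^4)$ and $2n$ new variables of weight at most $(D-a_1a_2)/2$, such that for $0\le\varepsilon<1/2$ every $\varepsilon$-accurate polyhedron needs at least*

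$$\exp\Big(2n\big(\tfrac12-\varepsilon\big)^2\Big)$$

*inequalities. The same holds for (5.1) and $X$.*

**Proof:** Take $q=4n+4$ and $K=2q^2$. There are $n$ integers $u$ with $q/4<u<q/2$. For each of them introduce a pair of variables: one of type 0 with label $u$, and one of type 1 with label $q-u$.

A critical vector has exactly one unit of type 1, say with label $q-u$. Its labels of type 0 then add up to $u<q/2$. Any two such labels exceed $q/2$ together, so there is just one, and it equals $u$. Thus the critical vectors are the incidence vectors of the pairs. By Proposition 6.2, Lemma 6.5 applies with $\bar c_j=2u_j$ and $r=1$. □

The same constant is a barrier to computing one prescribed sequential lifting, in contrast with the result of Zemel (1989) for covers.

**Theorem 6.7** *Given a facet (3.1) and an order of the new variables, it is NP-hard to compute the last sequential lifting coefficient with absolute error less than $1/2$. This holds even if all new weights are at most $(D-a_1a_2)/2$. It also holds for (5.1).*

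**Proof:** It is NP-complete to decide whether a positive integer $m$ is a nonnegative integer combination of given positive integers $u_1,\dots,u_n\le m$ (Lueker 1975). Take $q=2m+8$ and $K=2q^2$. First lift $n$ variables of type 0 with these labels. No critical vector is supported on them, so each receives twice its label.

Then lift a variable of type 1 with label $q-m$. A critical vector now exists exactly when $m$ is such a combination. By Proposition 6.2, the last coefficient is $2(q-m)-1$ in that case and $2(q-m)$ otherwise. □

**Remark 6.8** *Theorem 6.6 concerns inequalities chosen before the point to be cut off is known. Choosing them afterwards can do better. Fix $m$ and suppose all new weights are at most $D_0/m$. If $c$ satisfies (2.2) at all points of $Y$ with at most $m$ new units, then subtracting $1/m$ from each $c_j$ gives a lifting. Indeed, split $k$ units into $\lceil k/m\rceil$ groups and use $\underline\phi(z)+\underline\phi(z')\le\underline\phi(z+z')+1$, which follows from Lemma 4.1. The best such $c$ for a given point is found by a linear program of polynomial size.*

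## 7 Lifting 3-integer knapsack inequalities

A third integer variable can imitate the continuous variable in steps of $1/r$. Making the coefficients integer again then multiplies every error by $r$.

Let $r\ge1$ be an integer, and take the data of Section 6 with $K\ge2q^2+r$. Let $M=\{1,2,3\}$ and consider

$$ra_1y_1+ra_2y_2+(ra_1-1)y_3+\sum_{j\in J}ra_jy_j\le rD, \tag{7.1}$$

$$r\alpha_1y_1+r\alpha_2y_2+(r\alpha_1-1)y_3\le r\alpha. \tag{7.2}$$

The coefficients on the left of (7.2) are coprime, and the largest is $A=r(2q-1)$.

**Lemma 7.1** *Inequality (7.2) defines a facet for the restriction of (7.1) to $M$. Its liftings are the vectors $r(2u-d)$ with $d$ as in Proposition 6.2 (iii).*

**Proof:** A point satisfying (7.1) gives the point $(y_1+y_3,y_2,y_J)$ of $X$ with $s=y_3/r$. Under this map, (7.2) is $r$ times (5.1). So (7.2) is valid, and the stated vectors are liftings. The last two rows of Table 1, with $y_3=0$, show that there are no others. Finally, the points $(K,0,0)$, $(K-\alpha_2,\alpha_1,0)$ and $(K-q+2-r,\,q-1,\,r)$ are feasible, tight and affinely independent. □

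**Theorem 7.2** *Consider facets of 3-integer knapsack sets with coprime integer coefficients, the largest being $A$.*

*(a) For every $r\ge1$ there is a facet with $A=15r$ for which every superadditive valid function has error at least $A/30$ on two given weights. The capacity can be made arbitrarily large while all weights stay fixed.*

*(b) For every $C>0$ and $n\ge1$ there is an instance with $2n$ new variables in which every $C$-accurate polyhedron needs at least $\exp(n/8)$ inequalities.*

*(c) For every fixed $0<\delta<1$, it is NP-hard to compute the last coefficient of a prescribed sequential lifting with absolute error at most $A^{1-\delta}$.*

**Proof:** (a) Apply Lemma 7.1 to the labels and types of Example 6.3, with any $K\ge128+r$. The weights $33r$ and $54r$ have exact coefficients $6r$ and $10r$. In any lifting the two coefficients add up to at most $15r$, so one of them loses at least $r/2$.

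(b) Use the pairs of Theorem 6.6 with $r=\lceil4C\rceil$. Then apply Lemma 6.5 with $\varepsilon=C/r\le1/4$.

(c) Use the reduction of Theorem 6.7 with $r=(4q)^{\lceil1/\delta\rceil}$ and $K=2q^2+r$. These numbers have polynomial length. The two possible values of the last coefficient differ by $r$, while $A^{1-\delta}<2rq/r^{\delta}\le r/2$. □

The linear order in (a) cannot be exceeded for these weights, since their exact coefficients are smaller than $A$.

## 8 Appendix

**Proof of Lemma 5.2.** Subtracting an integer from $F$ and twice that integer from $G$ changes both sides equally. So we may assume $\lceil F(1)\rceil=0$. Let $v=\lceil G(1)\rceil$, and write $\mathbf 1_x$ for the indicator function of $[0,x[$. There are $\sigma,\tau\in[0,1]$ with $\lceil F\rceil=\mathbf 1_\sigma$ and $\lceil G\rceil=v+\mathbf 1_\tau$. We must show that the integral on the left is at least $\min\{2\sigma,v+\tau\}$.

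The integrand is at least $\min\{2\lceil F\rceil,\lceil G\rceil\}$. If $v\le-1$, this minimum is $\lceil G\rceil$ everywhere. If $v\ge2$, or if $v\ge0$ and $\sigma=0$, it is $2\lceil F\rceil$ everywhere. The claim holds in these cases.

Suppose now that $v\in\{0,1\}$ and $\sigma>0$. Then $F(\sigma)=0$. Put $\rho=\min\{1,2\sigma\}$, so that $\sigma\le\rho\le\sigma+\frac12$. The Lipschitz condition gives $F>-\frac12$ on $[0,\rho[$, and $F>-1$ everywhere. Therefore

$$\lceil2F\rceil+1\ge\mathbf 1_\rho+\mathbf 1_\sigma.$$

If $v=0$, the integral is at least $\min\{\rho,\tau\}=\min\{2\sigma,\tau\}$. If $v=1$, it is at least $\rho+\min\{\sigma,\tau\}$. For $\sigma\le\frac12$ this is at least $2\sigma$. For $\sigma>\frac12$ it equals $\min\{1+\sigma,1+\tau\}\ge\min\{2\sigma,1+\tau\}$. □

**Proof of Lemma 6.5.** Fix a system defining an $r\varepsilon$-accurate polyhedron $P$. Let $\bar x$ be a point with $y_J=0$ in the relative interior of the facet being lifted.

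Consider an inequality of the system that is tight at $\bar x$. Its restriction to $y_J=0$ is valid for the restricted set, so it is a nonnegative multiple of the facet inequality. If the multiple is positive, we scale the inequality so that it becomes a lifting. If the multiple is zero, the inequality reads $\sum_{j\in J}c_jy_j\le0$. In that case $c\le0$, because for each $j$ there is a feasible point with $y_J=\mathbf e_j$. Let $\bar c-rd^1,\dots,\bar c-rd^m$ be the liftings obtained in this way.

Let $S$ contain one index from each pair. Take the sequential lifting given by (ii) and lower its new coefficients by $r\varepsilon$. The resulting inequality is valid for $P$ and tight at $\bar x$. By linear programming duality, it is a nonnegative combination of the inequalities of the system that are tight at $\bar x$. Comparing coefficients, the multipliers $\lambda_1,\dots,\lambda_m$ of the liftings add up to one, and $\sum_i\lambda_id^i_j\le\varepsilon$ for each $j\in S$. Hence

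$$\sum_{j\in S}d^i_j\le\varepsilon n\quad\text{for some }i. \tag{8.1}$$

Now fix $i$ and choose $S$ uniformly at random. The $n$ values $\min\{d^i_j,1\}$, $j\in S$, are independent and lie in $[0,1]$. By (i), each has mean at least $\frac12$. A sum of $n$ independent variables in $[0,1]$ falls at least $nt$ below its mean with probability at most $\exp(-2nt^2)$ (Hoeffding 1963). So the inequality in (8.1) holds for this $i$ with probability at most $\exp\big(-2n(\frac12-\varepsilon)^2\big)$. Since every $S$ satisfies it for some $i$, we obtain $m\ge\exp\big(2n(\frac12-\varepsilon)^2\big)$. □
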